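\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}

\title{No-collision Transportation Maps for Arbitrary Partitioning Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nurbekyan, Iannantuono and Oberman construct no-collision transportation maps by repeatedly halving two measures with parallel hyperplanes. Their existence theorem requires compact supports, densities bounded above and below, and directions taken from one basis. We show that, for any directions, the cells of all absolutely continuous measures have the same shape along almost every branch, up to a factor independent of the depth. As a consequence, every choice of directions yields a no-collision map from any absolutely continuous source to any target. In the plane, it is the only such map that respects the cells. Moreover, directions that separate almost all points for one absolutely continuous measure do so for all of them, and the map is then a.e.\ continuous. We give explicit conditions for this to happen, with the sharp threshold $2^{-k/(d-1)}$ in $\R^d$. A planar sequence of directions $(v_k)$, one for each level, separates points if and only if $\sum_k2^k|v_k\cdot u|=\infty$ for all $u\neq0$.
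\end{abstract}

\section{Introduction}

Let $\mu,\nu\in\mathcal P(\R^d)$ be Borel probability measures, $d\geq2$. A Borel map $T$ transports $\mu$ to $\nu$, written $T\sharp\mu=\nu$, if $\nu(B)=\mu(T^{-1}(B))$ for all Borel sets $B$. It has the \emph{no-collision} property if $x\mapsto(1-t)x+tT(x)$ is injective on the domain of $T$ for each $t\in(0,1)$. Optimal maps for the quadratic cost have this property, but finding them requires a global optimization.

Nurbekyan, Iannantuono and Oberman \cite{NIO} introduced a construction that uses only medians. One halves $\mu$ and $\nu$ by parallel hyperplanes and repeats this in each pair of corresponding halves. The resulting \emph{binary space partitions (BSP)} assign infinite binary codes $s(x)$ and $r(y)$ to source and target points, and one sets $T=r^{-1}\circ s$. Their main result \cite[Theorems 3 and 4]{NIO} says that $T$ is a well-defined, a.e.\ continuous, no-collision transportation map under two hypotheses. First, both measures have compact supports with negligible boundaries, and densities between two positive constants there. Second, the normals of the hyperplanes belong to one basis, each element of which recurs infinitely often along each branch.

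The later theory known to us keeps the restriction to a basis. Negrini and Nurbekyan \cite{NN} work under the same hypotheses and ask how the maps depend on the schedule of directions. The related constructions in \cite{SRRM,HiMAP} use coordinate cuts. For coordinate cuts, it is also classical in statistics that the cells of median trees shrink without bounds on the density; see the proof of \cite[Theorem 20.2]{DGL}. Other directions matter in practice: the discrete matching algorithm of \cite{BSPOT} draws them at random, and diameter estimates for particular random or data-driven rules appear in \cite{DF,VKD}. These works do not address what a general prescribed schedule produces, or whether its success depends on the measure.

We answer both questions. Theorem \ref{thm:compare} compares the cells of any measure with those of the uniform measure on a cube. It follows that the schedule alone determines a subspace $U(\omega)$ for almost every code $\omega$, such that the limit cell of \emph{every} absolutely continuous measure spans a translate of $U(\omega)$. Our main result, Theorem \ref{thm:exist}, then provides a no-collision map that respects the cells for \emph{every} schedule, every absolutely continuous $\mu$, and every $\nu$. There is no assumption on supports, moments, or the size of the density.

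Next, Theorem \ref{thm:sep} identifies exactly when the original formula $r^{-1}\circ s$ works. It does so for all absolutely continuous measures or for none, according to whether almost all cells of the cube shrink to points. Theorem \ref{thm:criteria} gives conditions in terms of the directions only. For example, it suffices that the cluster points of the directions span $\R^d$, but the directions may also approach a hyperplane exponentially fast, up to the threshold $2^{-k/(d-1)}$. For planar schedules with one direction per level, the explicit condition is necessary and sufficient. In the other cases, we prove that the explicit conditions are sufficient and that their thresholds are sharp; we do not claim that they are necessary.

Several ingredients are classical. Parallel cuts of two sets produce Minkowski sums that do not overlap; this is the basis of the Hadwiger--Ohmann proof of the Brunn--Minkowski inequality \cite{HO}. We turn it into a supermartingale that controls the shapes of cells. Absolute continuity of conditional measures on limits of convex partitions comes from the localization method \cite{GM,LS,Al}. Gluing maps along an affine decomposition is Sudakov's strategy \cite{Su}, and on each piece we use McCann's monotone map \cite{Mc}. The new point is that the decompositions of different measures are automatically parallel.

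Section \ref{sec:main} contains the comparison theorem and the statements of the main results. Section \ref{sec:further} collects further properties of the cells, and Section \ref{sec:ex} gives examples that show sharpness. Theorems \ref{thm:exist}--\ref{thm:criteria} are proved in the Appendix.

\section{Half-space-preserving maps for arbitrary directions}\label{sec:main}

Following \cite{NIO}, we call $T$ \emph{half-space-preserving} if for all $x\neq x'$ in its domain there is a unit vector $v$ with $(x'-x)\cdot v\geq0$ and $(T(x')-T(x))\cdot v\geq0$, not both equalities. This is equivalent to the no-collision property \cite[Theorem 1]{NIO}.

We denote finite binary words by $b$, their lengths by $|b|$, and infinite words by $\omega=(\omega_0,\omega_1,\dots)\in\Sigma$. The word $\omega|k$ consists of the first $k$ digits of $\omega$, and $[b]\subset\Sigma$ is the set of extensions of $b$. The fair-coin measure on $\Sigma$ is $\PP$. ``Almost surely'' refers to $\PP$, and martingales refer to the filtration generated by $\omega|k$. For $K\subset\R^d$, we write $|K|$ for the volume and $DK=K-K$. Finally, $\HH^j$ is the Hausdorff measure and $\Omega_R=\{|x|\leq R\}$.

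\begin{definition}
A \emph{schedule} is a family of unit vectors $(v_b)$. It is a \emph{level schedule} if $v_b$ depends only on $k=|b|$, in which case we write $v_k$. A \emph{bisection} of $\mu\in\mathcal P(\R^d)$ consists of measures $\mu_b$ and numbers $h_b$ such that
\[
\mu_\emptyset=\mu,\qquad \mu_b=\mu_{b0}+\mu_{b1},\qquad \mu_b(\R^d)=2^{-|b|},
\]
and each $\mu_b$ is concentrated on the \emph{cell} $A_b$, where
\[
A_\emptyset=\R^d,\qquad A_{b0}=A_b\cap\{x\cdot v_b\leq h_b\},\qquad A_{b1}=A_b\cap\{x\cdot v_b\geq h_b\}.
\]
\end{definition}

A bisection always exists: take for $h_b$ a median of $x\cdot v_b$ under $\mu_b$, and share the mass on the hyperplane between the two sides. From now on, every measure comes with an arbitrary fixed bisection. The \emph{limit cells} are $A_\omega=\bigcap_kA_{\omega|k}$. The \emph{code} $s:\R^d\to\Sigma$ is defined recursively: the digit of $s(x)$ that follows a prefix $b$ is $0$ if and only if $x\cdot v_b\leq h_b$. Thus $x\in A_{s(x)}$.

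For $\mu$-a.e.\ $x$, the numbers $\frac{d\mu_b}{d\mu}(x)$ define a probability measure on $\Sigma$. Disintegrating the resulting measure on $\R^d\times\Sigma$ over $\Sigma$, we obtain an a.s.\ unique Borel family $\mu^\omega\in\mathcal P(\R^d)$ with
\[
\mu_b=\int_{[b]}\mu^\omega\,d\PP(\omega)\quad\text{for all }b,\qquad \mu^\omega(A_\omega)=1\quad\text{a.s.}
\]
We call $\mu$ \emph{admissible} if it vanishes on every hyperplane orthogonal to some $v_b$. Absolutely continuous measures are admissible. For admissible $\mu$, the measure $\mu_b$ is the restriction of $\mu$ to $s^{-1}[b]$, as in \cite{NIO}. Hence $s\sharp\mu=\PP$, and $\mu^\omega$ is a.s.\ concentrated on $s^{-1}(\omega)$. For the target $\nu$, we denote the cells by $B_b$ and the code by $r$.

\begin{definition}
A Borel map $T$, defined $\mu$-a.e., is \emph{compatible} if $T\sharp\mu_b=\nu_b$ for all $b$; equivalently, $T\sharp\mu^\omega=\nu^\omega$ a.s.
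\end{definition}

A compatible map transports $\mu$ to $\nu$. If $\mu$ is admissible, it satisfies $T(x)\in B_{s(x)}$ for $\mu$-a.e.\ $x$. If both measures are admissible, compatibility means that $T\sharp\mu=\nu$ and $r\circ T=s$ $\mu$-a.e. Uniqueness of maps is always understood up to $\mu$-null sets.

It is useful to isolate the geometry of the cells from the measure.

\begin{definition}
A \emph{convex tree} is a family of compact convex sets $(K_b)$, possibly empty, such that $K_{b0}\cup K_{b1}\subset K_b$ and
\[
x\cdot v_b\leq x'\cdot v_b\qquad\text{for all }x\in K_{b0},\ x'\in K_{b1}.
\]
We put $K_\omega=\bigcap_kK_{\omega|k}$.
\end{definition}

For instance, $(A_b\cap\Omega_R)$ is a convex tree. The \emph{reference tree} $(Q_b)$ consists of the cells of the uniform measure on $[0,1]^d$, intersected with $[0,1]^d$. Thus $|Q_b|=2^{-|b|}$. We define
\[
U(\omega)=\operatorname{span}DQ_\omega .
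\]
This subspace depends only on the schedule and $\omega$. It is a Borel function of $\omega$, since $Q_\omega$ is the Hausdorff limit of $Q_{\omega|k}$. Also, $\dim U(\omega)\leq d-1$ because $|Q_\omega|=0$.

\begin{lemma}\label{lem:sum}
If $K,L$ are nonempty compact convex sets and $|L|>0$, then $DK\subset\frac{|K+L|}{|L|}\,DL$.
\end{lemma}
\begin{proof}
Let $0\neq z\in DK$. Denote by $\ell$ the length of a longest chord of $L$ parallel to $z$, and by $a$ the $\HH^{d-1}$-measure of the projection of $L$ onto $z^\perp$. Then $\ell z/|z|\in DL$ and $|L|\leq\ell a$. Since $K$ contains a translate of the segment $[0,z]$, we have $|K+L|\geq|z|a\geq|z||L|/\ell$. The claim follows because $DL$ is convex and contains $0$.
\end{proof}

\begin{theorem}\label{thm:compare}
Let $(K_b)$ be a convex tree for an arbitrary schedule, and set
\[
M(\omega)=\sup_k2^k|K_{\omega|k}+Q_{\omega|k}|,\qquad m(\omega)=\inf_k2^k|K_{\omega|k}|.
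\]
Then $\PP(M>t)\leq|K_\emptyset+Q_\emptyset|/t$ for all $t>0$. Almost surely, for all $k$,
\begin{equation}\label{eq:compare}
DK_{\omega|k}\subset M(\omega)\,DQ_{\omega|k},\qquad\text{and}\qquad DQ_{\omega|k}\subset\frac{M(\omega)}{m(\omega)}\,DK_{\omega|k}\quad\text{if }m(\omega)>0 .
\end{equation}
In particular, $DK_\omega\subset U(\omega)$ a.s., and $\operatorname{span}DK_\omega=U(\omega)$ a.s.\ on $\{m>0\}$.
\end{theorem}
\begin{proof}
Adding the defining inequalities, we see that $L_b=K_b+Q_b$ is a convex tree. The sets $L_{b0},L_{b1}\subset L_b$ can meet only within a hyperplane, so $|L_{b0}|+|L_{b1}|\leq|L_b|$. Therefore $2^k|L_{\omega|k}|$ is a nonnegative supermartingale, and the maximal inequality gives the bound on $M$. Lemma \ref{lem:sum}, applied in both orders, gives \eqref{eq:compare}. Finally, $\bigcap_kDK_{\omega|k}=DK_\omega$ by compactness, and likewise for $Q$. Hence the inclusions pass to the limit cells.
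\end{proof}

We can now state the main existence theorem. Recall that $\Gamma\subset\R^d\times\R^d$ is \emph{cyclically monotone} if $\sum_{i=1}^ny_i\cdot(x_{i+1}-x_i)\leq0$ whenever $(x_i,y_i)\in\Gamma$ and $x_{n+1}=x_1$.

\begin{theorem}\label{thm:exist}
Let the schedule be arbitrary, let $\mu\in\mathcal P(\R^d)$ be absolutely continuous, and let $\nu\in\mathcal P(\R^d)$ be arbitrary.
\begin{enumerate}
\item Almost surely, $B_\omega$ lies in a translate of $U(\omega)$, the affine hull of $A_\omega$ is a translate of $U(\omega)$, and $\mu^\omega$ is absolutely continuous with respect to $\HH^{\dim U(\omega)}$ on this hull.
\item There is a unique compatible map $T$ such that $(\mathrm{Id},T)\sharp\mu^\omega$ a.s.\ has cyclically monotone support. It is half-space-preserving, and hence no-collision, on a Borel set of full $\mu$-measure. If $\nu$ is absolutely continuous, then $T$ is also injective on such a set.
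\item If $\dim U\leq1$ a.s., which always holds for $d=2$, then $T$ is the only compatible map that has the no-collision property on a set of full $\mu$-measure.
\end{enumerate}
\end{theorem}

We call a schedule \emph{separating} if $U=\{0\}$ a.s., that is, if $\operatorname{diam}Q_{\omega|k}\to0$ a.s. The next theorem shows that this test on one measure decides the matter for all measures.

\begin{theorem}\label{thm:sep}
The following are equivalent.
\begin{enumerate}
\item The schedule is separating.
\item For every $\nu\in\mathcal P(\R^d)$ and every bisection of it, $\operatorname{diam}B_{\omega|k}\to0$ a.s.
\item For some absolutely continuous $\mu$, the code $s$ is injective on a set of full $\mu$-measure.
\item For some pair of absolutely continuous measures, the compatible map is unique.
\end{enumerate}
In this case, for every admissible $\mu$ and every $\nu$ there is exactly one compatible map, given by $\{T(x)\}=B_{s(x)}$. Its restriction to a Borel set of full $\mu$-measure is continuous and half-space-preserving. If $\nu$ is admissible, then $T=r^{-1}\circ s$ $\mu$-a.e.
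\end{theorem}

If the schedule is not separating, then $r^{-1}\circ s$ fails to define a map for every absolutely continuous pair. Indeed, by Theorem \ref{thm:exist}, the fiber $r^{-1}(\omega)$ carries a nonatomic measure with positive probability.

To give explicit conditions, we measure how fast the directions become orthogonal to a unit vector $u$. For $n\geq0$, let
\[
a_n(\omega,u)=\inf\big\{t\geq0:\ \#\{k:|v_{\omega|k}\cdot u|>t\}\leq n\big\}
\]
be the nonincreasing rearrangement of $(|v_{\omega|k}\cdot u|)_{k\geq0}$. For level schedules we write $a_n(u)$.

\begin{theorem}\label{thm:criteria}
Let $u$ range over the unit sphere.
\begin{enumerate}
\item A schedule is separating if, almost surely, $2^{n/(d-1)}a_n(\omega,u)\to\infty$ for all $u$.
\item A level schedule is separating if $\sum_n2^{n/(d-1)}a_n(u)=\infty$ for all $u$.
\item For $d=2$, a level schedule is separating if and only if $\sum_k2^k|v_k\cdot u|=\infty$ for all $u$.
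\end{enumerate}
\end{theorem}

If the cluster points of $(v_{\omega|k})_k$ span $\R^d$, then $\inf_na_n(\omega,u)>0$ for each $u$. Thus item 1 covers the schedules of \cite{NIO}. By Fubini's theorem, it also covers almost every realization of i.i.d.\ directions whose law is not supported in a proper subspace.

The proofs of these three theorems are given in the Appendix.

\section{Further properties of the partitions}\label{sec:further}

Theorem \ref{thm:compare} also gives the exact rate at which the cells shrink.

\begin{proposition}[Shape]
Let the schedule be separating and $\mu$ be absolutely continuous. For a.e.\ $\omega$ there is $C<\infty$ such that, for all large $k$,
\[
C^{-1}DQ_{\omega|k}\subset DA_{\omega|k}\subset C\,DQ_{\omega|k}.
\]
\end{proposition}
\begin{proof}
By Theorem \ref{thm:sep}, a.s.\ there is an integer $R$ with $A_{\omega|k}\subset\Omega_R$ for large $k$. Apply \eqref{eq:compare} to $K_b=A_b\cap\Omega_R$. Here $m(\omega)>0$ by \eqref{eq:volume} in the Appendix.
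\end{proof}

For cyclic coordinate cuts, every side of almost every cell is therefore of exact order $2^{-k/d}$, however rough the density is.

Under the density bounds of \cite{NIO}, all interior points of the support are separated, not just almost all. This part of their theorem also extends beyond bases.

\begin{proposition}[Separation of individual points]
Let $\mu=f\,dx$, where $f$ is bounded and compactly supported, and $f\geq c>0$ Lebesgue-a.e.\ near a point $x$. If the cluster points of $(v_{s(x)|k})_k$ span $\R^d$, then $A_{s(x)}=\{x\}$.
\end{proposition}
\begin{proof}
Let $\operatorname{supp}\mu\subset\Omega_R$ and $K_k=A_{s(x)|k}\cap\Omega_R$. For a small $\alpha>0$ independent of $k$, we have $f\geq c$ a.e.\ on $x+\alpha(K_k-x)\subset K_k$. Hence $2^{-k}\geq c\alpha^d|K_k|$, and
\[
|K_k\setminus K_{k+1}|\geq\frac{2^{-k-1}}{\|f\|_\infty}\geq\beta|K_k|,\qquad\beta=\frac{c\alpha^d}{2\|f\|_\infty}.
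\]
Write $w(K,v)$ for the width of $K$ in the direction $v$. Lemma \ref{lem:marginal} in the Appendix, with $j=1$, gives $w(K_{k+1},v)\leq(1-2^{-d}\beta)\,w(K_k,v)$ for $v=v_{s(x)|k}$. Since $K_k\to K=\bigcap_kK_k$ in the Hausdorff metric, $w(K,v)=0$ at every cluster point $v$. Thus $K=\{x\}$. As $x$ is interior to $\Omega_R$ and $A_{s(x)}$ is convex, $A_{s(x)}=\{x\}$.
\end{proof}

\begin{proposition}[Zero--one law]\label{prp:tail}
For a level schedule, $U$ is a.s.\ equal to a fixed subspace. This subspace does not change if finitely many initial directions are deleted.
\end{proposition}
\begin{proof}
Let $U_n$ be the field of subspaces of the schedule $(v_{n+k})_{k\geq0}$. If $|b|=n$, then $(Q_{bb'})_{b'}$ is a convex tree for that schedule with $m=2^{-n}$. By Theorem \ref{thm:compare}, $U(b\omega)=U_n(\omega)$ a.s. Thus, for every $n$, $U$ is a.s.\ a function of the digits after the first $n$. Kolmogorov's zero--one law gives the first claim, and the same identity gives the second.
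\end{proof}

\section{Examples}\label{sec:ex}

Let $e_1,\dots,e_d$ be any orthonormal basis, $d'=d-1$, and $i(k)=1+(k\bmod d')$.

\begin{example}[The threshold for level schedules]\label{ex:level}
Let $v_k$ be a positive multiple of $e_{i(k)}+\eta_ke_d$, where $\sum_k2^{k/d'}|\eta_k|<\infty$. We claim that this schedule is not separating. Put
\[
\ell_k=|\eta_k|+\sum_{l\geq1}2^{l-1}|\eta_{k+ld'}|<\infty .
\]
Summing a geometric series gives $\ell_k=|\eta_k|+\sum_{l\geq1}\ell_{k+ld'}$; in particular, $\sum_k\ell_k<\infty$. Consider the segments $I_\omega=\sum_k\omega_k\ell_ke_{i(k)}+[0,e_d]$. If $|b|=k$, $\omega\in[b0]$, $\omega'\in[b1]$, $x\in I_\omega$, and $x'\in I_{\omega'}$, then
\[
(x'-x)\cdot(e_{i(k)}+\eta_ke_d)\geq\ell_k-\sum_{l\geq1}\ell_{k+ld'}-|\eta_k|=0 .
\]
Hence the closed convex hulls $K_b$ of $\bigcup_{\omega\in[b]}I_\omega$ form a convex tree. Theorem \ref{thm:compare} yields $e_d\in U$ a.s., which proves the claim.

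Now let $\theta_n\in[0,1)$ be any nonincreasing sequence with $\sum_n2^{n/d'}\theta_n<\infty$. The choice $\eta_k=\theta_k(1-\theta_k^2)^{-1/2}$ gives a nonseparating schedule with $a_n(\pm e_d)=\theta_n$ and $\inf_na_n(u)>0$ for each other $u$. So the divergence condition in item 2 of Theorem \ref{thm:criteria} is sharp. For instance, $\eta_k=2^{-k/d'}(k+1)^{-\alpha}$ with $\alpha\geq0$ gives a separating schedule exactly when $\alpha\leq1$.
\end{example}

\begin{example}[The threshold for general schedules]
Let $C_b\subset[0,1]^{d'}$ be the closed dyadic boxes obtained by halving coordinate $i(k)$ at level $k$, and let $c_b$ be the position of the cut in $C_b$. Take $v_b$ to be a positive multiple of $e_{i(|b|)}-c_be_d$. The cones
\[
K_b=\{t(y,1):y\in C_b,\ 0\leq t\leq1\}
\]
form a convex tree. Its limit cells are the segments $[0,(y(\omega),1)]$, where $\{y(\omega)\}=\bigcap_kC_{\omega|k}$. By Theorem \ref{thm:compare}, the schedule is not separating.

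The cluster points of $(v_{\omega|k})_k$ span $(y(\omega),1)^\perp$. Hence $\inf_na_n(\omega,u)>0$ unless $u$ is parallel to $(y(\omega),1)$. In the latter case, $|v_b\cdot u|\geq|y_{i(|b|)}(\omega)-c_b|/\sqrt{2d}$. The first $l$ cuts in coordinate $i$ along $\omega$ are at distinct multiples of $2^{-l}$, so at most one of them is closer than $2^{-l-1}$ to $y_i(\omega)$. Thus $a_n(\omega,u)\geq2^{-l-1}/\sqrt{2d}$ for $n<d'(l-1)$, and
\[
\inf_n2^{n/(d-1)}a_n(\omega,u)>0\qquad\text{for all }\omega,u .
\]
So in item 1 of Theorem \ref{thm:criteria}, divergence to infinity cannot be replaced by a positive lower bound. Also, item 2 does not extend to general schedules.
\end{example}

\begin{example}[The hypotheses of Theorem \ref{thm:exist}]
Let $v_b=e_1$ for all $b$, so that $U=e_1^\perp$. For $d=2$ and absolutely continuous measures, $T$ is the Knothe--Rosenblatt map. If instead $\mu$ is uniform on a diagonal of the unit square and $\nu$ is uniform on the square, then $\mu^\omega$ is a point mass while $\nu^\omega$ is not. No compatible map exists, although $\mu$ is admissible. For $d=3$, let $\mu=\nu$ be uniform on a solid circular cylinder with axis $\R e_1$. Every rotation about the axis by an angle less than $\pi$ is compatible and no-collision. So the restriction on $\dim U$ in item 3 cannot be dropped.
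\end{example}

\section*{Appendix}

\begin{lemma}\label{lem:marginal}
Let $K$ be compact and convex with $|K|>0$, and let $\Pi$ be the orthogonal projection onto an affine subspace of dimension $j\geq1$. The image under $\Pi$ of the uniform probability measure on $K$ has density at most $2^d/\HH^j(\Pi K)$.
\end{lemma}
\begin{proof}
The density is $\varphi(y)=\HH^{d-j}(K\cap\Pi^{-1}y)/|K|$. For $y_0,y\in\Pi K$, the section over $(y_0+y)/2$ contains a copy of the section over $y_0$ scaled by $1/2$. Hence $\varphi\geq2^{j-d}\varphi(y_0)$ on $(y_0+\Pi K)/2$. This set has measure $2^{-j}\HH^j(\Pi K)$, and $\int\varphi=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
1. Theorem \ref{thm:compare}, applied to $(B_b\cap\Omega_R)$ for all $R\in\mathbb N$, gives $DB_\omega\subset U(\omega)$ a.s. Likewise, $DA_\omega\subset U(\omega)$ a.s.

Fix $R\in\mathbb N$, and put $K_b=A_b\cap\Omega_R$ and $\mu=f\,dx$. Let $\lambda$ be the Lebesgue measure on $\Omega_R$ and $\zeta=s\sharp\lambda$, so that $\zeta[b]=|K_b|$. Disintegrate $\lambda=\int\lambda^\omega d\zeta(\omega)$ along $s$. The measure $\pi=s\sharp(\mu|_{\Omega_R})$ satisfies
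\[
\pi=p\,\PP=q\,\zeta,\qquad p(\omega)=\mu^\omega(\Omega_R),\quad q(\omega)=\int f\,d\lambda^\omega .
\]
Thus $0<p,q<\infty$ $\pi$-a.e., and ``$\pi$-a.e.'' means ``a.s.\ on $\{p>0\}$''. Uniqueness of the disintegration of $\mu|_{\Omega_R}$ along $s$ gives
\begin{equation}\label{eq:disint}
\frac{\mu^\omega|_{\Omega_R}}{p(\omega)}=\frac{f\lambda^\omega}{q(\omega)}\qquad\pi\text{-a.e.}
\end{equation}
By martingale convergence under $\PP$ and under $\zeta$, we have $2^k\pi[\omega|k]\to p(\omega)$ and $\pi[\omega|k]/\zeta[\omega|k]\to q(\omega)$ $\pi$-a.e. Therefore
\begin{equation}\label{eq:volume}
2^k|K_{\omega|k}|\to\frac{p(\omega)}{q(\omega)}>0\qquad\text{a.s.\ on }\{\mu^\omega(\Omega_R)>0\}.
\end{equation}
The sets are nested, so all their volumes are then positive and $m(\omega)>0$. By Theorem \ref{thm:compare}, the affine hull $F$ of $K_\omega$ is $\pi$-a.e.\ a translate of $U(\omega)$. Since $K_\omega\subset A_\omega$ and $DA_\omega\subset U(\omega)$, it is also the affine hull of $A_\omega$.

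Apply martingale convergence once more, to a countable dense subset of $C(\Omega_R)$. For $\zeta$-a.e.\ $\omega$, the uniform probability measures on $K_{\omega|k}$ converge weakly to $\lambda^\omega$, which is supported in $K_\omega$. Let $j=\dim F$. If $j\geq1$, Lemma \ref{lem:marginal} shows that their projections onto $F$ have densities at most $2^d/\HH^j(K_\omega)<\infty$. This bound passes to the weak limit, and $\lambda^\omega$ equals its own projection. Hence $\lambda^\omega\ll\HH^j|_F$, which is also trivially true for $j=0$. By \eqref{eq:disint}, $\mu^\omega|_{\Omega_R}\ll\HH^j|_F$. Letting $R\to\infty$ proves item 1.

\medskip
2. We use the following theorem of McCann \cite{Mc}, which has no moment assumptions. If $\alpha,\beta\in\mathcal P(\R^j)$ and $\alpha$ is absolutely continuous, then exactly one coupling of $\alpha$ and $\beta$ has cyclically monotone support, and it is induced by a map.

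Cyclical monotonicity is invariant under separate translations of the two variables. So, by item 1, for $\omega$ in a Borel set $\Sigma_0$ of full measure there is a unique coupling $\gamma^\omega$ of $\mu^\omega$ and $\nu^\omega$ with cyclically monotone support, and it is induced by a map. (If $U(\omega)=\{0\}$, both measures are point masses.) We may assume that $\nu^\omega(B_\omega)=1$ on $\Sigma_0$.

Measures with cyclically monotone support form a weakly closed set, because each point in the support of a weak limit is a limit of points of the supports. Hence $\omega\mapsto\gamma^\omega$ has a Borel graph. A function between standard Borel spaces with a Borel graph is Borel \cite[Theorem 14.12]{Ke}. We can therefore define $\gamma=\int\gamma^\omega d\PP$ and disintegrate it as $\gamma=\int\delta_x\otimes\kappa_x\,d\mu(x)$. Both $\gamma^\omega$ and $\int\delta_x\otimes\kappa_x\,d\mu^\omega(x)$ are disintegrations of $\gamma$ along $(x,y)\mapsto s(x)$, so they agree a.s. Consequently, $\kappa_x$ is a point mass $\delta_{T(x)}$ for $\mu$-a.e.\ $x$, with $T$ Borel, and
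\[
\gamma^\omega=(\mathrm{Id},T)\sharp\mu^\omega\quad\text{a.s.}
\]
Thus $T$ is compatible. Its uniqueness follows from that of $\gamma^\omega$.

Restrict $T$ to those $x$ for which $s(x)\in\Sigma_0$ and $(x,T(x))\in\operatorname{supp}\gamma^{s(x)}$. This set has full measure, and it is Borel because membership in the support can be tested on a countable base. On this set, $T(x)\in B_{s(x)}$. Take two distinct points $x,x'$ in it. If $s(x)\neq s(x')$, we may assume that $s(x)\in[b0]$ and $s(x')\in[b1]$. Then
\begin{equation}\label{eq:hsp}
(x'-x)\cdot v_b>0,\qquad(T(x')-T(x))\cdot v_b\geq0 .
\end{equation}
If $s(x)=s(x')$, monotonicity gives the same inequalities with $(x'-x)/|x'-x|$ in place of $v_b$. So $T$ is half-space-preserving.

If $\nu$ is absolutely continuous, we can exchange the two measures. Cyclical monotonicity is symmetric in $x$ and $y$, so $\gamma$ is also concentrated on a graph over $y$. Hence $T$ is injective on a set of full measure.

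\medskip
3. Let $T'$ be compatible and no-collision on a set of full measure. For a.e.\ $\omega$, it is no-collision on a subset of $A_\omega$ of full $\mu^\omega$-measure, which it maps into $B_\omega$. For distinct $x,x'$ in this subset, item 1 and $\dim U(\omega)\leq1$ give $T'(x')-T'(x)=a(x'-x)$ for some $a\in\R$. If $a<0$, the two points collide at time $1/(1-a)$. So $T'$ is a monotone map between parallel lines there. In dimension one, monotone sets are cyclically monotone, as are their closures. Hence $T'=T$ by item 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
$1\Rightarrow2$. Almost surely, $B_\omega$ carries $\nu^\omega$ and is therefore, by Theorem \ref{thm:exist}, a single point $Y(\omega)$. For $\varepsilon>0$, the compact sets $B_{\omega|k}\cap\{|y-Y(\omega)|=\varepsilon\}$ decrease to the empty set, so they are eventually empty. By convexity, $B_{\omega|k}$ then lies within distance $\varepsilon$ of $Y(\omega)$.

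$2\Rightarrow3$. Apply item 2 to $\mu$. The code is injective on the set of $x$ for which $A_{s(x)}$ is a singleton, and this set has full measure.

$3\Rightarrow1$. Injectivity forces $\mu^\omega$ to be a point mass a.s. By item 1 of Theorem \ref{thm:exist}, $U=\{0\}$ a.s.

$2\Rightarrow4$. A compatible map exists by Theorem \ref{thm:exist}, and it is determined by $T(x)\in B_{s(x)}$.

$4\Rightarrow1$. The construction of $T$ from $(\nu^\omega)$ above used only that this is a Borel family with $\nu^\omega$ concentrated on a translate of $U(\omega)$. Apply it to the reflected measures $(-\mathrm{Id})\sharp\nu^\omega$, and call the resulting map $S$. Then $-S$ is compatible, so $-S=T$. Hence, a.s., all cyclic inequalities on $\Gamma=\operatorname{supp}\gamma^\omega$ are equalities. Translate so that $(0,0)\in\Gamma\subset U(\omega)\times U(\omega)$. Cycles of length two give $y\cdot x=0$ on $\Gamma$. The cycle $(0,0),(x,y),(x',y')$ then gives $y\cdot x'=0$ for all $(x,y),(x',y')\in\Gamma$. The points $x'$ span $U(\omega)$, so $y=0$. Thus $\nu^\omega$ is a point mass. Since $\nu$ is absolutely continuous, $U=\{0\}$ a.s.

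Finally, assume these conditions, and let $\mu$ be admissible. The map $Y$ is Borel, being the limit of points chosen in $B_{\omega|k}$, and $\nu^\omega=\delta_{Y(\omega)}$ a.s. Hence $T=Y\circ s$ is compatible, and no other map satisfies $T(x)\in B_{s(x)}$ a.e. Let $E$ be the set of points $x$ that lie on no cutting hyperplane and for which the diameters of both $A_{s(x)|k}$ and $B_{s(x)|k}$ tend to zero. It is Borel and $\mu(E)=1$. Distinct points of $E$ have distinct codes, so \eqref{eq:hsp} applies. For $x\in E$, the set $s^{-1}[s(x)|k]$ is a neighborhood of $x$, and $T$ maps its intersection with $E$ into $B_{s(x)|k}$. This proves continuity. If $\nu$ is admissible, then a.s.\ $r^{-1}(\omega)\subset B_\omega$ carries $\nu^\omega$, so $r^{-1}(\omega)=\{Y(\omega)\}$.
\end{proof}

In the rest of the Appendix, $s$ and $h_b$ refer to the uniform measure on $[0,1]^d$. For $x$ in the cube, let
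\[
\rho_k(x)=|x\cdot v_{s(x)|k}-h_{s(x)|k}|,\qquad n(x,\varepsilon)=\#\{k:\rho_k(x)>\varepsilon\}.
\]
Thus $\rho_k(x)$ is the distance from $x$ to its cut at level $k$. For $0<\delta\leq1$, consider the Borel set
\[
G_\delta=\big\{x:\ U(s(x))\neq\{0\},\ \ x+z\in Q_{s(x)}\text{ for all }z\in U(s(x))\cap\Omega_{2\delta}\big\}.
\]
By item 1 of Theorem \ref{thm:exist}, almost every $x$ in the cube lies in the relative interior of $Q_{s(x)}$. Therefore, if the schedule is not separating, then $|G_\delta|>0$ for some $\delta$. The next lemma is a packing estimate for tubes around the limit cells. Its counting step is a form of Kraft's inequality.

\begin{lemma}\label{lem:pack}
There is $C=C(d,\delta)$ such that, for all $0<\varepsilon\leq1$ and all real $n\geq0$,
\[
|\{x\in G_\delta:n(x,\varepsilon)\geq n\}|\leq C\,2^{-n}\varepsilon^{1-d}.
\]
\end{lemma}
\begin{proof}
Denote the set by $G$. For $x\in G$, the tube
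\[
Z(x)=x+\big(U(s(x))\cap\Omega_\delta\big)+\Omega_{\varepsilon/4}
\]
lies in $[-2,3]^d$ and has volume at least $c_d\delta\varepsilon^{d-1}$. Fix $y\in\R^d$, and put $G^y=\{x\in G:y\in Z(x)\}$. By Fubini's theorem, it suffices to show that $|G^y|\leq2^{-n}$. We may assume that $S=s(G^y)$ is nonempty. Call a word $b$ \emph{one-sided} if exactly one of $[b0],[b1]$ meets $S$.

We claim that $s(x)|k$ is one-sided whenever $x\in G^y$ and $\rho_k(x)>\varepsilon$. Otherwise, there is $x'\in G^y$ whose code first differs from $s(x)$ at this word. Since the two tubes meet, there are $z\in U(s(x))\cap\Omega_\delta$ and $z'\in U(s(x'))\cap\Omega_\delta$ with $|x+z-x'-z'|\leq\varepsilon/2$. The points $x$ and $x+2z$ lie on the same closed side of the cut. So their midpoint $x+z$ lies on that side, at distance greater than $\varepsilon/2$ from the cut. But $x'+z'\in Q_{s(x')}$ lies on the opposite closed side, a contradiction.

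Let $o_k(\omega)$ be the number of one-sided words among $\omega|0,\dots,\omega|(k-1)$, and set
\[
X_k(\omega)=2^{o_k(\omega)}\,\mathbf 1\{[\omega|k]\cap S\neq\emptyset\}.
\]
At a one-sided word, $X_k$ doubles or vanishes with equal probability. At any other word it is unchanged. Thus $X_k$ is a nonnegative martingale with $X_0=1$. By the claim, $\sup_kX_k\geq2^n$ on $S$. Since $s$ transports the uniform measure to $\PP$, the maximal inequality gives $|G^y|\leq\PP(\sup_kX_k\geq2^n)\leq2^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criteria}]
For the three sufficiency statements, suppose that the schedule is not separating, and fix $\delta$ with $|G_\delta|>0$.

\medskip
1. Take $x\in G_\delta$ such that $\omega=s(x)$ satisfies the hypothesis, and a unit vector $u\in U(\omega)$. Let $N(t)=\#\{k:|v_{\omega|k}\cdot u|>t\}$. No $a_n(\omega,u)$ vanishes, so $N(t)\to\infty$ as $t\to0$. Moreover, $t\geq a_{N(t)}(\omega,u)$ whenever $N(t)$ is finite. The hypothesis therefore gives $t^{d-1}2^{N(t)}\to\infty$.

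Since $x\pm2\delta u\in Q_\omega$, we have $\rho_k(x)\geq2\delta|v_{\omega|k}\cdot u|$, and so $n(x,\varepsilon)\geq N(\varepsilon/(2\delta))$. Thus $\varepsilon^{d-1}2^{n(x,\varepsilon)}\to\infty$ as $\varepsilon\to0$, for a.e.\ $x\in G_\delta$. On the other hand, Lemma \ref{lem:pack} gives
\[
|\{x\in G_\delta:\varepsilon^{d-1}2^{n(x,\varepsilon)}\geq L\}|\leq C/L\qquad\text{for }L\geq1,\ 0<\varepsilon\leq1 .
\]
By Fatou's lemma, $|G_\delta|\leq C/L$ for all $L\geq1$, a contradiction.

\medskip
2. By Proposition \ref{prp:tail}, there is a fixed unit vector $u$ that a.s.\ belongs to $U$. Put $\theta_k=|v_k\cdot u|$, and let $\Pi$ be the orthogonal projection onto $u^\perp$. With $S_b=Q_{b0}\cap Q_{b1}$, define
\[
V_k(\omega)=2^k\HH^{d-1}(\Pi Q_{\omega|k}),\qquad g_k(\omega)=2^k\HH^{d-1}(S_{\omega|k}).
\]
We have $\Pi Q_{b0}\cup\Pi Q_{b1}=\Pi Q_b$ and, by convexity, $\Pi Q_{b0}\cap\Pi Q_{b1}=\Pi S_b$. Also, $\HH^{d-1}(\Pi S_b)=\theta_{|b|}\HH^{d-1}(S_b)$. Hence
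\begin{equation}\label{eq:sub}
\EE\big[V_{k+1}\,\big|\,\omega_0,\dots,\omega_{k-1}\big]=V_k+\theta_kg_k,\qquad V_{k+1}\leq2V_k .
\end{equation}
Almost surely, $Q_\omega$ contains a segment parallel to $u$ of some length $\ell(\omega)>0$. The length of the chords of $Q_{\omega|k}$ parallel to $u$ is a nonnegative concave function on $\Pi Q_{\omega|k}$. Comparing it with a cone, we get $2^{-k}\geq\ell(\omega)\HH^{d-1}(\Pi Q_{\omega|k})/d$. Thus $\sup_kV_k\leq d/\ell<\infty$ a.s.

Let $\tau=\inf\{k:V_k>L\}$, where $L\geq V_0$ is so large that
\[
G'=\{x\in G_\delta:\tau(s(x))=\infty\}
\]
has positive volume, say $2a$. By \eqref{eq:sub}, $V_{k\wedge\tau}\leq2L$. Optional stopping then gives
\begin{equation}\label{eq:comp}
\sum_k\theta_kc_k\leq2L,\qquad\text{where }c_k=\EE\big[g_k\mathbf 1_{\{k<\tau\}}\big].
\end{equation}

Next, we bound sums of the $c_k$ from below. Let $\varphi$ be the density of $x\cdot v_k$ for $x$ uniform in $Q_{\omega|k}$, and let $h$ be its median, so that $\varphi(h)=g_k(\omega)$. By the Brunn--Minkowski inequality, $\varphi$ is log-concave. Hence $\varphi(y)\varphi(h+t)\leq\varphi(h)\varphi(y+t)$ for $y\leq h$ and $t\geq0$. Integrating in $t$, and arguing symmetrically for $y\geq h$, we obtain
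\begin{equation}\label{eq:median}
\sup\varphi\leq2g_k(\omega).
\end{equation}
So the points with $\rho_k\leq\varepsilon$ occupy a fraction at most $4\varepsilon g_k(\omega)$ of $Q_{\omega|k}$. The event $\{k<\tau\}$ depends only on $\omega|k$, and therefore $|\{x\in G':\rho_k(x)\leq\varepsilon\}|\leq4\varepsilon c_k$.

Let $I$ be a finite set of levels, and take $\varepsilon=\frac a4\big(1+\sum_{k\in I}c_k\big)^{-1}$. By the last estimate, $n(x,\varepsilon)\geq\#I$ on a subset of $G'$ of volume at least $a$. Lemma \ref{lem:pack} yields
\[
2^{\#I/(d-1)}\leq C'\Big(1+\sum_{k\in I}c_k\Big),
\]
with $C'$ independent of $I$. By monotonicity, this also holds for infinite $I$. We apply it to $I_t=\{k:\theta_k>t\}$ and integrate over $0<t<1$. The set of $t>0$ with $\#I_t>n$ is an interval of length $a_n(u)$. Using \eqref{eq:comp}, we get
\[
1+\big(2^{1/(d-1)}-1\big)\sum_{n\geq0}2^{n/(d-1)}a_n(u)=\int_0^12^{\#I_t/(d-1)}\,dt\leq C'(1+2L).
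\]
This contradicts the hypothesis of item 2.

\medskip
3. Let $d=2$, and keep the notation of item 2; its hypothesis was used only in the last line. By \eqref{eq:comp}, there is $\omega$ with $\tau(\omega)=\infty$ and $\sum_k\theta_kg_k(\omega)<\infty$. Let $w_k$ be the width of $Q_{\omega|k}$ in the direction $v_k$. By \eqref{eq:median}, $1\leq2g_kw_k$, so $\sum_k\theta_k/w_k<\infty$. The projection of $Q_{\omega|k}$ onto $u^\perp$ has length $2^{-k}V_k\leq2^{-k}L$, and hence
\[
w_k\leq2^{-k}L+\sqrt2\,\theta_k .
\]
Since $\theta_k/w_k\to0$, we have $w_k\leq2^{1-k}L$ for large $k$. Therefore $\sum_k2^k|v_k\cdot u|<\infty$.

Conversely, suppose that this sum is finite for some unit vector $u$. Choose an orthonormal basis with $e_2=u$. By Proposition \ref{prp:tail}, we may delete finitely many initial directions. We can then assume that each $v_k$ is a nonzero multiple of $e_1+\eta_ke_2$, with $\sum_k2^k|\eta_k|<\infty$. Replacing $v_k$ by $-v_k$ only exchanges the labels $0$ and $1$ at level $k$, which preserves $\PP$. So we may take all the multiples to be positive. By Example \ref{ex:level}, the schedule is not separating.
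\end{proof}

\end{document}
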